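# Filter Counts in Dual Convexified Convolutional Neural Networks: A Three-Fifths Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A dual convexified convolutional neural network (DCCNN) chooses its own number of filters. We ask which number it chooses, and answer exactly for the Gaussian kernel on high-dimensional Gaussian images with disjoint patches. With patches of dimension $d$ and $n_{\rm sv}$ support vectors, the number of filters is asymptotic to an explicit constant times $n_{\rm sv}^{3/5}d^{-1/5}$. The law holds over a polynomial range of sample sizes, for any noisy teacher network with a bounded number of first-layer filters. The filter count therefore reflects the sample size, even when one filter is enough. This has a statistical cost, because the DCCNN predictor weights all filters equally. For a one-filter teacher, the solution of the primal convex program attains the Bayes error, while the predictor recovered from the exact dual solution of the same program has test error tending to $1/2$.

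## 1 Introduction

The number of filters of a convolutional neural network (CNN) is usually set by hand. Convexified CNNs (CCNNs) [16] represent the filters in a reproducing kernel Hilbert space and replace the bound on their number by a nuclear norm. Bai, Ke and Honorio [3] derived the dual program and showed how to read a network, the DCCNN, from its solution. There is one filter for each unit eigenvalue of a $p\times p$ kernel matrix, so the width is no longer a hyperparameter.

This construction raises two questions.

- The recovery rule is presented as a way to find a small sufficient number of filters. What number does it return on typical data?
- The recovered predictor uses the singular vectors of the primal solution and omits its singular values. Does it still generalize when the primal solution does?

In this paper we answer both questions in a high-dimensional model. The dual program improves its objective slightly by flattening the top of the spectrum of a noise matrix, and every flattened singular value becomes a filter. The primal solution gives these filters little weight. The DCCNN gives them the same weight as the informative ones, and they determine its prediction.

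**Related works.** Pataki's bound [12] gives a solution of rank at most $\sqrt{2n}$ from $n$ samples. The closest sharp result is due to Esfandiari and Hajiaghayi [8]. They determine the optimal rank when an orthogonally invariant random cost is optimized over $d\times d$ correlation matrices. At a square-root spectral edge the rank has order $d^{2/5}$, as predicted for vector spin glasses [2, 10]. The idea that the spectral edge sets the rank comes from this line of work. Its constraints are fixed, and their number equals the dimension. Ours are random, non-Gaussian, label-dependent inequalities, and their number ranges up to $d^{2-\varepsilon}$. Our law gives the same exponent $2/5$ at $n=d$. Appendix C discusses other work.

**Summary of our contribution.**

- We determine the number of DCCNN filters, and the rank of every CCNN solution, including the leading constant (Theorem 1).
- We identify the limiting CCNN predictor. For a noisy one-filter teacher it is Bayes optimal, although it fits every training label (Theorem 2).
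- We prove that the DCCNN prediction is asymptotically independent of the label, for every choice of eigenvalue threshold (Theorem 3).

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. Singular values $\sigma_k$ and eigenvalues $\lambda_k$ are in decreasing order. Positive parts and inequalities of vectors are entrywise. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. The constants $C,c_0>0$ do not depend on $d$ and may change between lines.

### 2.2 Mathematical Formulation of the Data Model

An image is a matrix $X\in\mathbb R^{d\times p}$ with independent $N(0,1)$ entries. Its columns are $p$ disjoint patches, so the stride equals the filter width. As in [3, 16], the patches are normalized to unit vectors $z_1,\dots,z_p$, and
$$\mathcal K(z,z')=e^{-\gamma\|z-z'\|^2}=\langle\phi(z),\phi(z')\rangle,\qquad \Phi(X)=[\phi(z_1),\dots,\phi(z_p)].$$

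The label $y\in\{\pm1\}$ comes from a noisy teacher with $q\ge0$ filters. That is, $\mathbb P(y=1\mid X)$ lies in $[\rho,1-\rho]$ and is an arbitrary function of $W^\top X$, where $W\in\mathbb R^{d\times q}$ has orthonormal columns. For $q=0$ the label is independent of the image. By rotation invariance we take $W^\top X$ to be the first $q$ rows of $X$, and write $X^\perp$ for the other rows. Define
$$\xi=(1,\operatorname{vec}W^\top X),\qquad w_\circ=\arg\min_w\mathbb E(1-y\,\xi^\top w)_+^2,\qquad f_\circ=\mathbb P(y\,\xi^\top w_\circ<1).$$
For every $w$ and $X$, the event $y\,\xi^\top w\le0$ has conditional probability at least $\rho$. Hence this risk is $2\rho$-strongly convex and $f_\circ\in[\rho,1]$. If $q=0$, then $w_\circ=\mathbb Ey$ and $f_\circ=1$.

### 2.3 Dual Convexified Convolutional Neural Networks

Given $n$ independent samples $(X_i,y_i)$, put $T(\alpha)=\sum_i\alpha_iy_i\Phi(X_i)$. The CCNN program with hinge loss and its dual [3] are
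$$\min_A\ \|A\|_*+c\sum_i\big(1-y_i\langle\Phi(X_i),A\rangle\big)_+,\qquad \max\{\mathbf 1^\top\alpha:\ 0\le\alpha\le c,\ \|T(\alpha)\|\le1\}.\tag{1}$$
Both are finite-dimensional after restriction to the span of the training features, and strong duality holds.

Let $\hat A$ and $\hat\alpha$ be solutions, and let $n_{\rm sv}=\#\{i:\hat\alpha_i>0\}$. The number of DCCNN filters, $r$, is the multiplicity of the eigenvalue $1$ of $S=T(\hat\alpha)^\top T(\hat\alpha)$. The DCCNN predicts
$$\operatorname{sign}\langle\Phi(X),T(\hat\alpha)\Pi\rangle,\tag{2}$$
where $\Pi$ projects onto that eigenspace. In the experiments of [3], $\Pi$ includes all eigenvalues above a threshold such as $0.9$.

## 3 Main Results

Throughout, $\gamma,\rho,\nu,\varepsilon>0$ and $q$ are fixed, and we assume
$$\frac pd\to\nu,\qquad n\le d^{2-\varepsilon},\qquad n\ge\begin{cases}d^{3/4+\varepsilon},&q=0,\\ d^{13/9+\varepsilon},&q\ge1,\end{cases}\qquad c\Big(\frac{d^2}n\Big)^{1/5}\to\infty.\tag{3}$$
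In particular, any constant $c>0$ is allowed. Each theorem holds w.h.p., simultaneously for all solutions of (1). We sketch the arguments here and give complete proofs in Appendices A and B.

### 3.1 Counting the Filters

**Theorem 1.** *Let $\chi=(e^{2\gamma}-1-2\gamma)/(2\gamma)$. Both $r$ and $\operatorname{rank}\hat A$ equal*
$$(1+o(1))\left[\frac{500}{9\pi^2}\cdot\frac{\sqrt\nu\,(1+\sqrt\nu)^2}{\big((1+\sqrt\nu)^2+\chi\big)^3}\cdot\frac{n_{\rm sv}^3}{d}\right]^{1/5}.$$
*Moreover, $n_{\rm sv}=(f_\circ+o(1))\,n$.*

*Proof Sketch:* The nonlinear part of the kernel adds nearly a multiple of the identity to $S$. The linear part of $T(\alpha)$ is, apart from $q$ rows, close to a combination of Gaussian matrices. A Gaussian matrix has $r\asymp d^{1/4}t^{3/2}$ singular values within $t$ of its spectral edge. Lowering them to a common level takes a perturbation of Frobenius norm about $t\sqrt r$, and gains a fraction of order $t/\sqrt d$ of the objective. Producing this perturbation by moving $n_{\rm sv}$ dual variables loses a fraction of order $rt^2/n_{\rm sv}$. The optimum has $rt\asymp n_{\rm sv}/\sqrt d$, so $r^5\asymp n_{\rm sv}^3/d$. Gordon's inequality excludes a larger multiplicity in the dual and a smaller rank in the primal. ∎

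**Remark 1.** The count is smaller than Pataki's bound by a factor of order $(d^2/n)^{1/10}$, but it is far from minimal. By Lemma 1 below, the Gram matrix of the first columns of the $\Phi(X_i)$ is at least $c_0I$. So a single filter attains margin $1$ on every sample with nuclear norm $O(\sqrt n)$, which is the order of the optimum.

### 3.2 Making Predictions

**Theorem 2.** *The primal solution has zero hinge loss on the training set. On a fresh image,*
$$\mathbb E_X\big(\langle\Phi(X),\hat A\rangle-\xi^\top w_\circ\big)^2=o(1).$$
*In particular, suppose $y=\operatorname{sign}(u_\circ^\top Xv_\circ)$ for unit vectors $u_\circ,v_\circ$, flipped independently with probability $\rho<1/2$. Then the test error of the CCNN tends to the Bayes error $\rho$.*

*Proof Sketch:* The part of $\hat A$ that fits the noise is spread over many filters and contributes little on a fresh image. Its nuclear norm is asymptotically proportional to the Euclidean norm of the margin violations that it repairs. The remaining part therefore minimizes the squared hinge loss. ∎

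**Theorem 3.** *Let $\Pi$ project onto the eigenvectors of $S$ with eigenvalue at least a threshold in $(0,1]$, which may depend on the training data. The test error of (2) is at least*
$$\min\{\mathbb P(y=1),\mathbb P(y=-1)\}-o(1).$$
*For balanced classes, and in particular for the teacher in Theorem 2, it tends to $1/2$.*

*Proof Sketch:* The matrix $T(\hat\alpha)\Pi$ has spectral norm at most $1$, so its $q$ informative rows contribute variance $O(1/d)$ to the score. The rows independent of the label contribute variance at least $c_0r/d$, and $r\to\infty$ by Theorem 1. ∎

## 4 Conclusion

In this model a DCCNN selects $\Theta(n^{3/5}d^{-1/5})$ filters, and the teacher affects the leading constant only through the fraction of support vectors. The singular values omitted in the recovery step make the difference between the Bayes error and chance.

The results concern exact solutions for one convolutional layer with disjoint Gaussian patches. They do not cover natural images, overlapping patches, the one-pass solver of [3], or regularization as strong as $c\asymp n^{-1/2}$. We do not claim that the exponents $3/4$ and $13/9$ in (3) are optimal.

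## Appendix A: Auxiliary Lemmas

We use Bernstein's inequality, the VC uniform law of large numbers, and the standard bounds on extreme singular values of Gaussian matrices [15]. Put $\delta_0=(n/d^2)^{2/5}$.

### A.1 Linearizing the Kernel

For the uniform probability measure on the sphere, the eigenvalue of $\mathcal K$ on harmonics of degree $\ell$ is [11]
$$\mu_\ell=e^{-2\gamma}\sum_{j\ge0}\frac{\gamma^{2j+\ell}\,\Gamma(d/2)}{j!\,\Gamma(j+\ell+d/2)}\le C(2\gamma/d)^\ell .$$
We may therefore take $\phi(z)=(\sqrt{\kappa_0},\sqrt{\kappa_1}\,z,\psi(z))$, where $\psi$ collects the degrees $\ell\ge2$. Here
$$\kappa_0=\mu_0\to e^{-2\gamma},\qquad \kappa_1=d\mu_1\to2\gamma e^{-2\gamma},\qquad \mathbb E\psi=0,\qquad \|\psi\|^2=\kappa_2:=1-\kappa_0-\kappa_1 .$$
Set $\Lambda^2=d\kappa_2/\kappa_1=(\chi+o(1))d$.

Split the rows of a weight matrix $A$ into three blocks. The block $A_0$ corresponds to the constant feature and the first $q$ coordinates of $z$, the block $A_1$ to the other coordinates, and $A_2$ to $\psi$. Let $T_0,T_1,T_2$ be the blocks of $\bar T=\sqrt{d/\kappa_1}\,T$, and define
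$$L(\alpha)=\sum_i\alpha_iy_i\begin{pmatrix}\sqrt{d\kappa_0/\kappa_1}\;\mathbf 1^\top\\ W^\top X_i\end{pmatrix},\qquad G(\alpha)=\sum_i\alpha_iy_iX_i^\perp .$$
Let $\Xi$ be the matrix with rows $y_i\xi_i^\top$. Then $L(\alpha)$ is a linear function of $\Xi^\top\alpha$. The matrices $y_iX_i^\perp$ are independent, standard Gaussian, and independent of $\Xi$.

**Lemma 1.** *W.h.p., uniformly over unit vectors $\alpha\in\mathbb R^n$ and $v\in\mathbb R^p$,*
$$\|T_0(\alpha)-L(\alpha)\|+\|T_1(\alpha)-G(\alpha)\|+\big|\|T_2(\alpha)v\|-\Lambda\big|=o(\delta_0\sqrt d).$$
*Consequently, with $S_\circ=L^\top L+G^\top G+\Lambda^2I$, uniformly in $k$ and unit $\alpha$,*
$$\sigma_k(\bar T(\alpha))=\lambda_k(S_\circ(\alpha))^{1/2}+o(\delta_0\sqrt d).\tag{4}$$

*Proof.* Let $\eta=(\log d)^4\sqrt{n+d}/d$. By (3), $\eta=o(\delta_0)$, so a bound of $C\eta\sqrt d$ suffices. Since $\alpha$ has arbitrary signs, we may drop the labels.

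*Linear part.* A column $x$ with direction $z$ satisfies $\sqrt d\,z-x=(\sqrt d-\|x\|)z$. Condition on all the norms $\|x\|$. W.h.p. they are within $C\sqrt{\log d}$ of $\sqrt d$. The directions remain independent and uniform. For fixed unit $u,\alpha,v$, the sum $\sum_{i,a}\alpha_iv_a\langle u,\sqrt d\,z_{ia}-x_{ia}\rangle$ is then subgaussian with variance proxy $C(\log d)/d$. A union bound over $1/6$-nets of the three spheres bounds its supremum by $C\sqrt{(n+d)(\log d)/d}\le\eta\sqrt d$.

*Nonlinear part.* A harmonic $f$ of degree $\ell$ satisfies $\|f\|_{L^k}\le(k-1)^{\ell/2}\|f\|_{L^2}$ for $k\ge2$ [4]. Hence, for unit $w$ and $2\le k\le d/(8\gamma)$,
$$\|\langle w,\psi(z)\rangle\|_{L^k}\le\sum_{\ell\ge2}(k^\ell\mu_\ell)^{1/2}\le Ck/d .$$
For larger $k$ the bound holds because $\|\psi\|\le1$. So $\langle w,\psi(z)\rangle$ has subexponential norm at most $C/d$.

Call a unit vector *flat* if its nonzero entries have equal absolute value. Let $\mathcal F$ be the set of tensor products of a flat vector in $\mathbb R^n$ with one in $\mathbb R^p$. The *size* of $u\in\mathcal F$ is the larger of the two support sizes. An element of size $h$ has $\|u\|_\infty\le h^{-1/2}$, and at most $e^{Ch\log d}$ elements have size at most $h$. Index the $np$ patches by $t$ and put
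$$\Psi u=\sum_tu_t\psi(z_t),\qquad M=\max_{u\in\mathcal F}\|\Psi u\|,\qquad Q=\max_{u,u'\in\mathcal F}\Big|\sum_{t\ne t'}u_tu'_{t'}\langle\psi(z_t),\psi(z_{t'})\rangle\Big| .$$
Then $M^2\le1+Q$.

Split the indices at random into two sets, replace the patches in one set by independent copies, and restore the missing mean-zero terms by Jensen's inequality. This gives $\mathbb EQ\le4\,\mathbb E\max_{u,u'}|\langle\Psi u,\Psi'u'\rangle|$, where $\Psi'$ is an independent copy of $\Psi$.

By symmetry, consider only pairs in which $u$ has size $h$ and $u'$ has size at most $h$. Condition on $\Psi'$, and let $M'$ be its value of $M$. For $x\ge1$, Bernstein's inequality gives
$$\mathbb P\Big(|\langle\Psi u,\Psi'u'\rangle|>CxM'\frac{\sqrt h\log d}{d}\Big)\le2e^{-xh\log d}.$$
Sum over these pairs and over $h\le n+p$, and integrate in $x$. We obtain
$$\mathbb EQ\le C\frac{\sqrt{n+d}\,\log d}{d}\sqrt{1+\mathbb EQ},\qquad\text{hence}\qquad \mathbb EQ\le C\eta/(\log d)^3 .$$

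A unit vector in $\mathbb R^n$ with sorted absolute entries $a_1\ge a_2\ge\cdots$ is a nonnegative combination of flat vectors, with total weight $\sum_ka_k(\sqrt k-\sqrt{k-1})\le\sqrt{1+\log n}$. Therefore
$$\big|\|\Psi(\alpha\otimes v)\|^2-\kappa_2\big|\le(1+\log n)(1+\log p)\,Q$$
for all unit $\alpha,v$. By Markov's inequality this is at most $\eta$ w.h.p., which proves the first claim. Equation (4) follows from the Courant–Fischer formula. ∎

### A.2 The Teacher Features

Let $w$ minimize $\|(\mathbf 1-\Xi w)_+\|^2$, and put
$$m=\Xi w,\qquad V=\|(\mathbf 1-m)_+\|,\qquad b=(\mathbf 1-m)/V,\qquad a_*=b_+,\qquad N=\#\{i:m_i<1\}.$$
Then $\|a_*\|=1$, and stationarity gives $\Xi^\top a_*=0$. For every $\alpha$,
$$\mathbf 1^\top\alpha=V\langle b,\alpha\rangle+w^\top\Xi^\top\alpha.\tag{5}$$

**Lemma 2.** *W.h.p. the following hold, uniformly in $\vartheta>0$ and $u\ne0$.*

1. *$\|\Xi\|\le2\sqrt n$, and at most $(C\vartheta+o(1))n$ indices have $|(\Xi u)_i|\le\vartheta\|u\|$.*
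2. *$\|w\|\le C$, and at least $(\rho-o(1))n$ indices have $m_i\le0$. In particular $c_0n\le V^2\le n$.*
3. *At most $(C\vartheta+o(1))n$ indices have $|m_i-1|\le\vartheta$.*
4. *$\|w-w_\circ\|=o(1)$ and $N=(f_\circ+o(1))n$.*

*Proof.* The dimension $qp+1$ is $o(n)$. This gives the bound on $\|\Xi\|$. It also gives uniform convergence of the empirical frequencies of the events $\{y\xi^\top u\in I\}$, over all $u$ and all intervals $I$. The variable $\xi^\top u$ is Gaussian, possibly degenerate, with second moment $\|u\|^2$. So $\mathbb P(|\xi^\top u|\le\vartheta\|u\|)\le C\vartheta$, which proves part 1.

Each label has conditional probability at least $\rho$. Hence $\mathbb P(y\xi^\top u\le0)\ge\rho$ and $\mathbb P(y\xi^\top u\le-c_0\|u\|)\ge\rho/2$. Comparison with the zero vector gives $n\ge V^2\ge(\rho/2-o(1))n(1+c_0\|w\|)^2$. Part 2 follows.

Let $e_0$ be the coordinate vector of the constant feature. The function $u\mapsto\sum_iy_i(1-(\Xi u)_i)_+$ is $2n$-Lipschitz and vanishes at $w$. At $\pm e_0$ its absolute value is twice a class size. Thus $\|w\pm e_0\|\ge\rho-o(1)$. Since $m_i-1=(\Xi(w-y_ie_0))_i$, part 3 follows from part 1.

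Uniform convergence of frequencies implies uniform convergence of the squared hinge loss truncated at any fixed level. On $\|u\|\le C$, the population truncation error tends to zero uniformly as the level grows. So the population risk of $w$ is at most its empirical risk plus $o(1)$. Its empirical risk is at most that of $w_\circ$, which is within $o(1)$ of the population risk of $w_\circ$. Strong convexity gives $\|w-w_\circ\|=o(1)$. Then $\|m-\Xi w_\circ\|=o(\sqrt n)$, and part 3 gives the claim on $N$. ∎

In Lemmas 3, 4, 6 and 7 we condition on a matrix $\Xi$ with these properties.

### A.3 The Spectral Edge

Put $E=\sqrt{d-q}+\sqrt p$, $\Omega=\sqrt{E^2+\Lambda^2}$ and $\theta=E/\Omega^2$. Define $r_*,t_*>0$ by
$$r_*=\frac{2^{5/2}(dp)^{1/4}}{3\pi\sqrt E}\,t_*^{3/2},\qquad r_*t_*=\frac52\,\theta N .$$
Eliminating $t_*$ gives
$$r_*^5=\frac{500}{9\pi^2}\,\frac{\sqrt{dp}\,E^2N^3}{\Omega^6}.\tag{6}$$
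Set $\delta=\theta t_*$, $D_*^2=\frac8{35}r_*t_*^2$ and $s=D_*/N$. Then
$$sD_*=s^2N=\tfrac47\delta .$$
We have $\delta\asymp\delta_0$, $t_*\asymp\delta\sqrt d\to\infty$, $D_*\asymp\sqrt{n\delta}\to\infty$ and $1\ll r_*\ll d$.

Let $H\in\mathbb R^{(d-q)\times p}$ and $g\in\mathbb R^n$ be independent and standard Gaussian. Write $t_k=E-\sigma_k(H)$ and
$$D(\tau)=\Big(\sum_k(\tau t_*-t_k)_+^2\Big)^{1/2}.$$
This is a convex function of $\tau$.

**Lemma 3.** *W.h.p. $\|H\|\le E+1$, and $t_k/t_*=(k/r_*)^{2/3}+o(1)$ uniformly for $k\le Kr_*$, for any fixed $K$. Hence $D(\tau)/D_*\to\tau_+^{7/4}$ uniformly on bounded intervals.*

*Proof.* Let $E_-=\sqrt{d-q}-\sqrt p$, and define $x_k$ by
$$\int_{x_k}^{E^2}\frac{\sqrt{(E^2-x)(x-E_-^2)}}{2\pi x}\,dx=k .$$
Eigenvalue rigidity [5, Theorem 2.10] implies that w.h.p. $|\sigma_k(H)^2-x_k|\le d^{2/5}$ for all $k\le\min(d-q,p)/2$. For $k=o(d)$ this gives $\sigma_k(H)=\sqrt{x_k}+o(1)$. For $t=o(\sqrt d)$, the integral from $(E-t)^2$ to $E^2$ equals $(1+o(1))\,r_*(t/t_*)^{3/2}$. This proves the first two claims. The last follows from $\int_0^\infty(\tau-x^{2/3})_+^2\,dx=\frac8{35}\tau_+^{7/2}$. ∎

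Let $\mathcal C=\{\alpha\ge0:\|\alpha\|=1,\ \Xi^\top\alpha=0\}$.

**Lemma 4.** *W.h.p. $\|(b+jsg)_+\|\le1+(\frac27j^2+o(1))\delta$ for $j=1,2$. Moreover, some $\alpha_0\in\mathcal C$ satisfies*
$$\langle b,\alpha_0\rangle=1-(\tfrac27+o(1))\delta,\qquad\langle g,\alpha_0\rangle=(1+o(1))D_* .$$

*Proof.* Take $\vartheta=1/\log d$, so that $s\sqrt{\log n}=o(\vartheta/V)$. W.h.p. the coordinates of $b+jsg$ with $m_i\ge1+\vartheta$ are negative. There are $N+o(n)$ other coordinates, and $b\le a_*$. Hence
$$\|(b+jsg)_+\|^2\le1+2js\langle a_*,g\rangle+j^2s^2(N+o(n)).$$
Since $s=o(\delta)$, the first claim follows.

Let $\tilde g$ be the projection of $g$ onto the space of vectors that are supported on $\{i:m_i<1-\vartheta\}$ and orthogonal to $a_*$ and to the columns of $\Xi$. This space has dimension $N-o(n)$, so $\|\tilde g\|^2=(1+o(1))N$. Each coordinate of $\tilde g$ is Gaussian with variance at most $1$, so $a_*+s\tilde g\ge0$ w.h.p. Also $\langle b,\tilde g\rangle=\langle a_*,\tilde g\rangle=0$. The vector $\alpha_0=(a_*+s\tilde g)/\sqrt{1+s^2\|\tilde g\|^2}$ has the required properties. ∎

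### A.4 Gaussian Comparison

**Lemma 5** (Gordon [9]; see [14]). *Let the matrix $\Gamma$ and the vectors $h,g$ be independent and standard Gaussian. Let $u_i$, $v_j$ and $F_{ij}$ depend continuously on indices in compact sets. For every $x$,*
$$\mathbb P\Big(\min_i\max_j\,[v_j^\top\Gamma u_i+F_{ij}]<x\Big)\le2\,\mathbb P\Big(\min_i\max_j\,\big[\|u_i\|\langle h,v_j\rangle-\|v_j\|\langle g,u_i\rangle+F_{ij}\big]\le x\Big).$$
*The same holds with $\min_j$ in place of $\max_j$.*

No convexity is required. To see this form, add $\|u_i\|\|v_j\|\zeta$ to the first process, with $\zeta\sim N(0,1)$ independent. Its covariance then exceeds that of the second by
$$(\|u_i\|\|u_{i'}\|-\langle u_i,u_{i'}\rangle)(\|v_j\|\|v_{j'}\|-\langle v_j,v_{j'}\rangle),$$
which is nonnegative and vanishes for $i=i'$. Apply Gordon's inequality, or Slepian's for the double minimum, and restrict to $\zeta\le0$. Changing signs gives the corresponding upper bounds for $\max\min$ and $\max\max$.

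## Appendix B: Detailed Proofs of the Main Results

### B.1 Bounds for the Dual and Primal Problems

For a unit vector $a\ge0$, let $\Delta(a)=1-\langle b,a\rangle$. Since $b\le a_*$, we have $\Delta(a)\ge\frac12\|a-a_*\|^2$.

**Lemma 6.** *Fix $\beta\in(0,1)$ and let $R=\lceil(1+\beta)r_*\rceil$. There is $c_\beta>0$ such that w.h.p. every unit vector $a\ge0$ satisfies:*

1. *$\theta(\|G(a)\|-E)+\Delta(a)\ge-(\frac57+o(1))\delta$;*
2. *$2\theta(\|G(a)\|-E)+\Delta(a)\ge-(2+o(1))\delta$;*
3. *if $\sigma_1(G(a))-\sigma_R(G(a))\le c_\beta t_*$, the left side in part 1 is at least $-(\frac57-c_\beta)\delta$.*

*Proof.* W.h.p. every $G(a)$ lies in $\mathcal Y=\{Y:\|Y\|_F\le d^2\}$. For $j=1,2$, the choice $Y=G(a)$ shows that the left side in part $j$ is at least
$$\min_{a,\ Y\in\mathcal Y}\ \max_{\|U\|_F=1}\ \big[js\langle U,G(a)-Y\rangle+j\theta(\|Y\|-E)+\Delta(a)\big].$$
By Lemma 5 it suffices to bound from below
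$$j\min_{Y\in\mathcal Y}\big[s\|H-Y\|_F+\theta(\|Y\|-E)\big]+1-\|(b+jsg)_+\| .\tag{7}$$

Write $\|Y\|=E-\tau t_*$. Mirsky's inequality gives
$$\|H-Y\|_F^2\ge\sum_k(\sigma_k(H)-\sigma_k(Y))^2\ge D(\tau)^2 .$$
So the bracket in (7) is at least $\delta F(\tau)$, where $F(\tau)=sD(\tau)/\delta-\tau$. The function $F$ is convex and converges locally uniformly to $\frac47\tau_+^{7/4}-\tau$. This limit has its unique minimum $-\frac37$ at $\tau=1$. By Lemma 4, (7) is at least $-(\frac37j+\frac27j^2+o(1))\delta$. This proves parts 1 and 2.

For part 3, choose $\beta'>0$ with $1+3\beta'<(1+\beta/2)^{2/3}$, and restrict $\mathcal Y$ by $\sigma_1(Y)-\sigma_R(Y)\le\beta't_*$. If $|\tau-1|\ge\beta'$, convexity gives $F(\tau)\ge-\frac37+c_0$.

Otherwise, consider the indices $(1+\beta/2)r_*\le k\le R$. By Lemma 3 they satisfy
$$\sigma_k(H)\le E-(1+3\beta')t_*,\qquad \sigma_k(Y)\ge E-(1+2\beta')t_* .$$
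They contribute nothing to $D(\tau)^2$, and at least $c_0r_*t_*^2$ to Mirsky's sum. Hence $s\|H-Y\|_F\ge sD(\tau)+c_0\delta$.

In both cases (7) improves by a multiple of $\delta$ depending only on $\beta$. Take $c_\beta\le\beta'$ small enough. ∎

For $B\in\mathbb R^{(d-q)\times p}$ with $\|B\|_*\le1$, put
$$\omega(B)=\sqrt{1-\|B\|_*^2},\qquad J(B)=\min_{\alpha\in\mathcal C}\Big[\frac{\langle G(\alpha),B\rangle+\Lambda\,\omega(B)}{\Omega}-\langle b,\alpha\rangle\Big].$$

**Lemma 7.** *Fix $\beta\in(0,1)$. There is $c_\beta>0$ such that w.h.p. every such $B$ satisfies:*

1. *$J(B)\le-(\frac57-o(1))\delta$;*
2. *$J(B)\le-(\frac57+c_\beta)\delta$ if $\operatorname{rank}B\le(1-\beta)r_*$;*
3. *$J(B)\le-\delta$ if $\|B\|_F\ge3s\Omega$.*

*Proof.* Apply the $\max\min$ form of Lemma 5 to each of the three compact sets of matrices. In the comparison process, take $\alpha=\alpha_0$ from Lemma 4. It then suffices to bound
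$$\frac{\langle H,B\rangle-(1-o(1))D_*\|B\|_F+\Lambda\,\omega(B)}{\Omega}-1+\big(\tfrac27+o(1)\big)\delta .\tag{8}$$
Von Neumann's trace inequality and Cauchy–Schwarz give, for fixed $\tau>0$,
$$\langle H,B\rangle\le(E-\tau t_*)\|B\|_*+\|B\|_F\Big(\sum_{k\le\operatorname{rank}B}(\tau t_*-t_k)_+^2\Big)^{1/2}.$$
Suppose the last square root is at most $(1-c_0)D_*$. Then (8) is at most
$$\frac{\sqrt{(E-\tau t_*)^2+\Lambda^2}}{\Omega}-1+\big(\tfrac27+o(1)\big)\delta=-\big(\tau-\tfrac27-o(1)\big)\delta .$$

By Lemma 3 the supposition holds for every $\tau<1$, which gives part 1. In part 2 the squared ratio of the square root to $D_*$ is at most $\frac{35}8\int_0^{1-\beta}(\tau-x^{2/3})_+^2dx+o(1)$. The limit is continuous in $\tau$ and less than $1$ at $\tau=1$. So the supposition holds for some $\tau>1$.

For part 3, use $\langle H,B\rangle+\Lambda\omega(B)\le\sqrt{(E+1)^2+\Lambda^2}=\Omega(1+o(\delta))$. Then (8) is at most $(-\frac{12}7+\frac27+o(1))\delta<-\delta$. ∎

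### B.2 Proof of Theorem 1

We first treat the hard-margin problem $c=\infty$. Lemma 1 shows that its dual is bounded. Let $\mathrm{OPT}$ be the optimal value, let $\hat A,\hat\alpha$ be any solutions, and set
$$a=\frac{\hat\alpha}{\|\hat\alpha\|},\qquad u=\frac{\|\bar T(a)\|}{\Omega},\qquad P=\sqrt{\frac{\kappa_1}{d}}\,\frac{\Omega}{V}\,\mathrm{OPT}=\frac{\mathbf 1^\top a}{Vu}.$$

**Step 1: locating the dual solution.** We have $\mathbf 1^\top a_*=V$ and $L(a_*)=0$. The matrix $G(a_*)$ is standard Gaussian, so (4) gives $\|\bar T(a_*)\|\le\Omega(1+o(\delta))$. Testing the dual with a multiple of $a_*$ yields $P\ge1-o(\delta)$.

Since $\mathbf 1^\top a\le\sqrt n$, it follows that $u\le C$, and hence $\|L(a)\|\le C\sqrt d$. This gives $\|\Xi^\top a\|\le C\sqrt d$ if $q\ge1$, and $\|\Xi^\top a\|\le C/\sqrt d$ if $q=0$. In both cases (3) implies $\|\Xi^\top a\|=o(\delta\sqrt n)$. By (5),
$$Pu=1-\Delta(a)+o(\delta).$$
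In particular $u-1\le-\Delta(a)+o(\delta)$. On the other hand, (4) and Cauchy–Schwarz give
$$u\ge\frac{E\|G(a)\|+\Lambda^2}{\Omega^2}-o(\delta)=1+\theta(\|G(a)\|-E)-o(\delta).$$
Lemma 6(2) then gives $2(u-1)+\Delta(a)\ge-(2+o(1))\delta$. Combining these bounds, we obtain $\Delta(a)=O(\delta)$ and $u=1+O(\delta)$. Therefore
$$\|a-a_*\|=O(\sqrt\delta),\qquad P-1\le-\Delta(a)-\theta(\|G(a)\|-E)+o(\delta)\le\big(\tfrac57+o(1)\big)\delta,\tag{9}$$
where the last step is Lemma 6(1).

**Step 2: returning to the hinge loss.** We have $\|\hat\alpha\|=\sqrt{d/\kappa_1}/(u\Omega)=O(1)$. W.h.p. $\|a_*\|_\infty\le C\max_i\|\xi_i\|/\sqrt n=o(\sqrt\delta)$. So $\|\hat\alpha\|_\infty=O(\sqrt\delta)$, which is less than $c$ by (3). The dual in (1) therefore has the same solutions as the hard-margin dual. By complementary slackness every primal solution of (1) has zero hinge loss, so the primal solutions also coincide.

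**Step 3: a necessary condition on the primal solution.** Factor $\hat A/\mathrm{OPT}=UQ^\top$ with $\|U\|_F=\|Q\|_F=1$. Splitting $U$ into row blocks shows that $\|\hat A_1\|_*^2+\|\hat A_2\|_*^2\le\mathrm{OPT}^2$. With $B=\hat A_1/\mathrm{OPT}$, this says $\|\hat A_2\|_*\le\omega(B)\,\mathrm{OPT}$.

For any weight matrix $A$, define $w(A)\in\mathbb R^{qp+1}$ as follows. Its first entry is $\sqrt{\kappa_0}$ times the sum of the first row of $A_0$. Its other entries are $\sqrt{\kappa_1/d}$ times those of the remaining rows of $A_0$. Then $\sqrt{\kappa_1/d}\,\langle L(\alpha),A_0\rangle=\langle\Xi w(A),\alpha\rangle$.

Let $\hat w=w(\hat A)$ and $\hat m_i=y_i\langle\Phi(X_i),\hat A\rangle\ge1$. Expand $\langle\hat m,\alpha\rangle=\langle T(\alpha),\hat A\rangle$ by blocks and apply Lemma 1. For every unit $\alpha\in\mathbb R^n$,
$$\langle\hat m-\Xi\hat w,\alpha\rangle\le\frac{PV}{\Omega}\Big[\langle G(\alpha),B\rangle+\Lambda\,\omega(B)+o(\delta\sqrt d)\Big].\tag{10}$$
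For $\alpha\in\mathcal C$, the left side is at least $\mathbf 1^\top\alpha=V\langle b,\alpha\rangle$, and $0\le\langle b,\alpha\rangle\le1$. Using $P\ge1-o(\delta)$, we obtain
$$J(B)\ge-(P-1)-o(\delta).$$
Together with (9), the three parts of Lemma 7 now give, for every fixed $\beta$,
$$P=1+\big(\tfrac57+o(1)\big)\delta,\qquad\operatorname{rank}\hat A\ge\operatorname{rank}B>(1-\beta)r_*,\qquad\|B\|_F\le3s\Omega .\tag{11}$$

**Step 4: bounding the multiplicity.** Suppose that $r\ge R+q+1$, with $R$ as in Lemma 6. By (4), both $\lambda_1(S_\circ(a))$ and $\lambda_{R+q+1}(S_\circ(a))$ equal $u^2\Omega^2+o(\delta d)$. Since $L(a)$ has rank at most $q+1$, Weyl's inequalities give
$$\lambda_{R+q+1}(S_\circ(a))\le\sigma_R(G(a))^2+\Lambda^2\le\sigma_1(G(a))^2+\Lambda^2\le\lambda_1(S_\circ(a)).$$
Thus $\sigma_1(G(a))=(1+o(1))E$ and $\sigma_1(G(a))-\sigma_R(G(a))=o(t_*)$. Lemma 6(3) and (9) give $P-1\le(\frac57-c_\beta+o(1))\delta$, contradicting (11). Hence $r\le R+q$.

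We also have $\langle T(\hat\alpha),\hat A\rangle=\|\hat A\|_*$ and $\|T(\hat\alpha)\|\le1$. So the row space of $\hat A$ lies in the unit eigenspace of $S$, and $\operatorname{rank}\hat A\le r$. As $\beta$ is arbitrary, both numbers equal $(1+o(1))r_*$.

**Step 5: counting support vectors.** Apply the $\max\max$ form of Lemma 5 to $\langle G(\alpha),B'\rangle-E\|B'\|_*$, over unit $\alpha$ and matrices with $\|B'\|_*\le1$ and $\|B'\|_F\le3s\Omega$. The comparison process is at most $1+3s\Omega\|g\|=o(\sqrt d)$. Since $E\|B\|_*+\Lambda\omega(B)\le\Omega$, (10) gives $\|\hat m-\Xi\hat w\|\le(1+o(1))V$. Also $\langle\hat m-\Xi\hat w,a_*\rangle\ge\mathbf 1^\top a_*=V$. Hence
$$\hat m=\Xi\hat w+(\mathbf 1-m)_++\epsilon,\qquad\|\epsilon\|=o(\sqrt n).\tag{12}$$

Let $x=\Xi(\hat w-w)$. On the support of $a_*$, (12) and $\hat m\ge\mathbf 1$ give $x_i\ge-\epsilon_i$. Since $\langle a_*,x\rangle=0$, we get $\sum_i(a_*)_i|x_i|\le2\|\epsilon\|$. When $m_i\le0$ we have $(a_*)_i\ge n^{-1/2}$, so $\sum_{m_i\le0}|x_i|=o(n)$. By parts 1 and 2 of Lemma 2, at least $\rho n/2$ of these indices have $|x_i|\ge c_0\|\hat w-w\|$. Therefore
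$$\|\hat w-w\|=o(1),\qquad\|\hat m-\max(m,\mathbf 1)\|=o(\sqrt n).\tag{13}$$

Fix $\vartheta>0$. Support vectors have $\hat m_i=1$, so by (13) only $o(n)$ of them have $m_i>1+\vartheta$. By (9), only $o(n)$ indices with $m_i<1-\vartheta$ have $\hat\alpha_i=0$. Letting $\vartheta\to0$ and using Lemma 2(3) gives $n_{\rm sv}=N+o(n)$. Equation (6) and Lemma 2(4) complete the proof. ∎

### B.3 Proof of Theorem 2

The zero training loss was shown in Step 2. For a fixed weight matrix $A$ and a fresh image,
$$\langle\Phi(X),A\rangle=\xi^\top w(A)+\sqrt{\kappa_1/d}\,\langle A_1,X^\perp\rangle+\mathcal E,\qquad\mathbb E\,\mathcal E^2\le C\|A\|_F^2/d^2 .\tag{14}$$
Indeed, $\mathcal E$ is a sum over patches of independent centered terms, which are linear in $z-x/\sqrt d$ and $\psi(z)$. Both vectors have covariance at most $Cd^{-2}I$.

Take $A=\hat A$. By (11), the middle term has standard deviation $PV\|B\|_F/\Omega=O(\sqrt\delta)$. Since $\|\hat A\|_F\le\mathrm{OPT}=O(\sqrt n)$, we have $\mathbb E\,\mathcal E^2=O(n/d^2)$. Finally, $\|\hat w-w_\circ\|=o(1)$ by (13) and Lemma 2(4). This proves the convergence of the score.

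For the one-filter teacher, take $W=u_\circ$. The population risk is unchanged by negating the intercept, and by negating the component of the weight orthogonal to $v_\circ$. Its unique minimizer is therefore $w_\circ=(0,tv_\circ)$, where $t$ depends only on $\rho$. The derivative of the risk in $t$ at $0$ is $-2(1-2\rho)\sqrt{2/\pi}<0$, so $t>0$. The CCNN thus agrees with $\operatorname{sign}(u_\circ^\top Xv_\circ)$ with probability $1-o(1)$. ∎

### B.4 Proof of Theorem 3

Let $k=\operatorname{rank}\Pi\ge r\to\infty$, and let $A=T(\hat\alpha)\Pi=\bar T(a)\Pi/(u\Omega)$. Then $\|A\|\le1$ and $\|A\|_F^2\le k$.

Since $n=o(dp)$, the smallest singular value of the Gaussian map $\alpha\mapsto G(\alpha)$ is $(1-o(1))\sqrt{dp}$. The projector $\Pi$ keeps the $k$ largest eigenvalues of $S$, so Lemma 1 gives
$$\|\bar T(a)\Pi\|_F^2\ge\frac kp\|\bar T(a)\|_F^2\ge k\,(d+\Lambda^2-o(d)).$$
The block $T_2$ contributes at most $k(\Lambda^2+o(d))$ to the left side. The $q+1$ rows of $T_0$ contribute $O(d)=o(kd)$. Hence $\|A_1\|_F^2\ge c_0k$.

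Now apply (14). Its middle term is $\sigma Z$, where $Z\sim N(0,1)$ is independent of $y$ and $\sigma^2\ge c_0k/d$. The first term is a constant $b_0$ plus a centered variable of variance at most $\kappa_1q/d=o(\sigma^2)$. Also $\mathbb E\,\mathcal E^2\le Ck/d^2=o(\sigma^2)$.

For every $\vartheta>0$ we have $\mathbb P(|b_0+\sigma Z|\le\vartheta\sigma)\le\vartheta$. So the prediction (2) equals $\operatorname{sign}(b_0+\sigma Z)$ with probability $1-o(1)$, uniformly in the threshold. This last rule is independent of $y$, and its error is a convex combination of $\mathbb P(y=1)$ and $\mathbb P(y=-1)$. ∎

## Appendix C: Further Discussion on Related Works

On the spectra of nuclear norm estimators, Erba et al. [7] find the limiting singular value distribution for quadratic networks when $n\asymp d^2$. A limiting distribution does not resolve ranks of order $o(d)$, which are the subject of Theorem 1. Esfandiari and Hajiaghayi [8] do resolve such ranks for optimization over correlation matrices, together with the dual nullity and the first correction to the optimal value. Our argument also passes through that correction, in (11). It uses a comparison over the random constraints, which lets the sample size vary independently of the dimension and shows that only the support vectors count.

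On generalization, Zhou et al. [17] prove benign overfitting for minimum nuclear norm regression with Gaussian measurements. Their consistency result requires the aspect ratio to tend to $0$ or $\infty$, and they leave the proportional case open. Theorem 2 is a classification counterpart at proportional aspect ratio, with kernel features. The role of the squared hinge loss in max-margin interpolation is known for Euclidean norms [13].

On the methods, applying Gordon's inequality to restricted feasible sets follows [14], and separating the teacher features by conditioning follows [17]. That the nonlinear part of a kernel acts as a ridge in high dimension goes back to [6]. Here the number of patches $np$ can greatly exceed $d^2$, and then that approximation fails in operator norm. Lemma 1 proves it on product vectors $\alpha\otimes v$, which is all that the DCCNN dual requires. Its proof adapts restricted isometry arguments for independent subexponential columns [1].
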